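# The Price of Geometry: Posterior Contraction of Bayesian Physics-Informed Neural Networks on Nonsmooth Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the posterior contraction exponent of sparse Bayesian physics-informed neural networks (PINNs) on nonsmooth domains, where the solution need not lie in $H^2$. The equation is a linear elliptic Dirichlet problem with smooth coefficients. We observe $n$ noisy values of a bounded source of Besov smoothness $\alpha$, and $n$ noisy boundary values of Hölder smoothness $\beta$. The prior is a spike-and-slab prior on networks of slowly growing depth, conditioned on a polylogarithmic bound for the network and its image under the operator.

Suppose the domain is Lipschitz and, if $k>1$, a $\mathcal C^k$ deformation of a curvilinear polytope. Then the posterior contracts adaptively in the PINN-loss norm at the rate
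$$n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\beta}{2\beta+d-1}}+n^{-\frac{k}{2k+d-1}},$$
up to a factor $n^{o(1)}$. The first two terms are the minimax rate, so corners and edges cost nothing in the exponent, in any dimension. The third term cannot be removed: we construct a $\mathcal C^k$ domain on which it is the actual order of the posterior error, up to $n^{o(1)}$, for $-\Delta u=1$ with zero boundary data. Hence this Bayesian PINN attains the minimax exponent on the whole class of domains if and only if $k\ge\min\{\beta,\alpha(d-1)/d\}$.

## 1 Introduction

A PINN (Raissi et al., 2019) fits a neural network to a differential equation by penalizing its residuals in the domain and on the boundary. The Bayesian version (Yang et al., 2021) turns noisy measurements of the source and the boundary values into a posterior on the solution. Zhao and Lu (2026) established adaptive, near-minimax contraction for smooth domains and solutions with more than two Hölder derivatives. They closed by asking whether network methods can match the local adaptivity of adaptive wavelet methods when the solution is irregular.

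Irregularity can come from the data or from the domain, and the two are statistically different. The domain is known, so the singularities it creates do not make estimation harder: one can estimate the data and then solve the equation. A PINN, however, must represent the solution itself, and its prior charges for every weight spent on a singularity. We find how large this charge is.

### 1.1 Summary of contribution

All results concern smooth coefficients and the prior of Section 2.4. Posterior rates are determined up to a factor $n^{\eta}$, with $\eta>0$ arbitrary.

- **Local adaptivity.** The posterior adapts to bounded Besov sources, which may be spatially inhomogeneous or discontinuous. It attains the minimax exponent on every Lipschitz polytope, in every dimension (Theorem 3.1).
- **The price of geometry.** A boundary of smoothness $k$ adds the term $n^{-k/(2k+d-1)}$. For every $k\ge1$ there is a domain on which the posterior error has this order even for constant data (Theorem 3.4).
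- **A sharp threshold.** The boundary smoothness needed for minimax optimality is $\min\{\beta,\alpha(d-1)/d\}$ (Corollary 3.5). An argument through Schauder regularity of the solution would need smoothness $\alpha+2$ and no corners.

### 1.2 Related work

**Statistical theory of PINNs.** Lu et al. (2022) obtained minimax rates for PINN point estimators with regular solutions. Sun et al. (2024) studied Bayesian PINNs when the solution itself is observed. Our observation model and base prior come from Zhao and Lu (2026). Oguadimma (2026) places priors on the source and the boundary data and applies the exact solution operator, on smooth domains. Gaudlitz and Wang (2026) prove Bernstein–von Mises theorems for Gaussian process solvers. We know of no earlier sharp contraction exponent for a Bayesian PINN whose target lies outside $H^2$.

**Bayesian neural networks.** Polson and Ročková (2018) proved contraction for sparse deep networks in regression. Besov adaptivity in regression was studied by Suzuki (2019) and Lee et al. (2025). We use the general theory of Ghosal and van der Vaart (2001, 2017). Deducing posterior lower bounds from small prior mass follows Castillo (2008).

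**Approximation of singular solutions.** Dahlke and DeVore (1997) showed that adaptive wavelets benefit from the concentration of singularities at a Lipschitz boundary. Our count of Whitney balls follows their idea. Edges limit isotropic approximation and call for anisotropic elements (Apel, 1999). Tangential regularity along edges underlies the analytic theory of Costabel et al. (2012). Marcati et al. (2023) obtain exponential network rates in $H^1$ for analytic data on polygons and Fichera-type polyhedra.

An $H^1$ bound does not control the PINN-loss. We therefore solve the equation on a slightly larger domain, as in Runge approximation. We estimate the resulting error by domain variations, as in Savaré and Schimperna (2002).

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge2$ and $B_r=B(0,r)$. For $t>0$ put
$$\Omega^{t}=\{x:\operatorname{dist}(x,\Omega)<t\},\qquad \Omega^{-t}=\{x:\operatorname{dist}(x,\Omega^c)>t\},\qquad \varphi_t=t^{-d}\varphi(\cdot/t).$$
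The constants $c,C>0$ may change from line to line.

**Deep neural network spaces.** Let $\sigma_3(t)=\max(t,0)^3$. A network $u_\theta$ of depth $L$ and width $W$ is a composition of $L$ affine maps, with $\sigma_3$ applied between consecutive maps and with hidden dimension $W$. Its *size* is $\max\{W,\|\theta\|_0,\|\theta\|_\infty\}$, where $\theta$ lists all weights and biases. We write $\mathcal F(L,N)$ for the networks of depth $L$ and size at most $N$. The function
$$H(t)=\tfrac16\big[\sigma_3(t)-3\sigma_3(t-1)+3\sigma_3(t-2)-\sigma_3(t-3)\big]$$
lies in $W^{3,\infty}(\mathbb R)$ and is nondecreasing. It equals $0$ for $t\le0$ and $1$ for $t\ge3$.

**Hölder and Besov functions.** The space $\mathcal C^\beta$ consists of functions with bounded derivatives up to order $q$, whose derivatives of order $q$ are $(\beta-q)$-Hölder. Here $q$ is the largest integer below $\beta$, so $\mathcal C^1$ means Lipschitz. If $f=\sum_{j\ge0}f_j$ is a Littlewood–Paley decomposition, then $\|f\|_{B^\alpha_{p,\infty}}=\sup_j2^{j\alpha}\|f_j\|_{L^p}$.

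### 2.2 Elliptic PDEs

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, that is, locally one side of a Lipschitz graph. Consider
$$\mathcal Lu:=-\operatorname{div}(A\nabla u)+Vu=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega. \tag{1}$$
The coefficients are smooth on $\mathbb R^d$ with bounded derivatives of all orders. The matrix $A$ is symmetric and uniformly positive definite, and $V\ge0$.

Fix $p\in[1,\infty]$, $\alpha>d(1/p-1/2)_+$ and $\beta,K>0$. The data class $\mathcal S$ consists of the pairs $(f|_\Omega,G|_{\partial\Omega})$ with
$$\|f\|_{B^\alpha_{p,\infty}(\mathbb R^d)}+\|f\|_{L^\infty(\mathbb R^d)}\le K,\qquad \|G\|_{\mathcal C^\beta(\mathbb R^d)}\le K .$$
For such data, (1) has a unique solution $u^*\in C(\bar\Omega)\cap H^1_{\rm loc}(\Omega)$.

**Domains.** A *polytope* is the interior of a finite union of closed $d$-simplices. A bounded open set $P$ is a *curvilinear polytope* if each point of $\partial P$ has a neighborhood $O$, a $C^\infty$ diffeomorphism $\Theta$ defined on $O$, and a polytope $P'$ such that $\Theta(P\cap O)=P'\cap\Theta(O)$.

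Let $\mathcal G_1$ be the class of all bounded Lipschitz domains. For $k>1$, let $\mathcal G_k$ consist of those $\Omega\in\mathcal G_1$ of the form $\Phi(P)$. Here $P$ is a curvilinear polytope, and $\Phi$ is a diffeomorphism of $\mathbb R^d$ such that $\Phi-\mathrm{id}$ belongs to $\mathcal C^k$ and has compact support.

Smooth domains and Lipschitz polytopes, convex or not, belong to every $\mathcal G_k$. A domain with $\mathcal C^k$ boundary belongs to $\mathcal G_k$: for $k>1$, write its boundary as a normal graph over a nearby smooth hypersurface.

### 2.3 Physics-informed neural network

For a fixed $\lambda>0$, the PINN-loss is
$$\mathcal E(u)=\|\mathcal Lu-f\|_{L^2(\Omega)}^2+\lambda\|u-g\|_{L^2(\partial\Omega)}^2 .$$
The sample $\mathcal D^{(n)}$ consists of $X_i$ uniform in $\Omega$, $Y_i$ uniform on $\partial\Omega$, and
$$f_i=f(X_i)+\varepsilon_i,\qquad g_i=g(Y_i)+\varepsilon_i',\qquad i=1,\dots,n .$$
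The errors are standard Gaussian, and all locations and errors are independent.

### 2.4 Priors

Fix a depth $L=L_n$. The base prior $\Pi_0$ is defined as follows.

1. The width $W$ is Poisson with mean one, conditioned to be positive.
2. Each of the $T$ parameters is active independently with probability $(1+T^2)^{-1}$.
3. Given $B\sim\mathrm{Exp}(1)$, the active parameters are independent and uniform on $[-B,B]$. The others are zero.

Zhao and Lu also clip the output, and their generalization bound uses a uniform bound on second derivatives. No such bound is possible along networks converging to a solution outside $H^2$. We omit the clip and instead use
$$\Pi=\Pi_0\big(\,\cdot\ \big|\ \|\mathcal Lu\|_{L^\infty(\Omega)}\le(\log n)^2,\ \|u\|_{L^\infty(\Omega)}\le(\log n)^2\big). \tag{2}$$

### 2.5 Posterior contraction

The posterior is
$$d\Pi(u\mid\mathcal D^{(n)})\propto\exp\Big(-\tfrac12\sum_i(\mathcal Lu(X_i)-f_i)^2-\tfrac12\sum_i(u(Y_i)-g_i)^2\Big)\,d\Pi(u).$$
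We study the size of $\mathcal E(u)^{1/2}$ under this distribution. The symbol $\mathbb E$ denotes expectation over the sample.

## 3 Main Results

### 3.1 Posterior contraction with rate adaptation

Put
$$\kappa=\min\{k,\beta\},\qquad \gamma=\max\Big\{\frac d\alpha,\frac{d-1}{\kappa}\Big\},\qquad \epsilon_n=n^{-1/(2+\gamma)} .$$
Equivalently,
$$\epsilon_n\asymp n^{-\frac{\alpha}{2\alpha+d}}+n^{-\frac{\beta}{2\beta+d-1}}+n^{-\frac{k}{2k+d-1}} .$$

**Theorem 3.1.** *Let $k\ge1$ and $\Omega\in\mathcal G_k$. For every $\eta>0$ there is $L_0$ such that, whenever $L_0\le L_n=o(\log n)$,*
$$\sup_{(f,g)\in\mathcal S}\mathbb E\,\Pi\big(\mathcal E(u)^{1/2}>n^{\eta}\epsilon_n\ \big|\ \mathcal D^{(n)}\big)\to0 .$$

A fixed depth thus suffices for each $\eta$. If $L_n\to\infty$ and $L_n=o(\log n)$, one prior works for all $\eta,\alpha,p,\beta,k,K$. It depends on the domain and the operator only through the conditioning in (2).

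**Corollary 3.2.** *Theorem 3.1 also holds with $\|u-u^*\|_{L^2(\Omega)}$ in place of $\mathcal E(u)^{1/2}$.*

On a Lipschitz polytope we may take $k=\beta\vee1$, and the geometric term is absorbed. For $C^\infty$ data the rate there is $n^{-1/2+o(1)}$, although a re-entrant corner or edge typically puts $u^*$ outside $H^2$.

### 3.2 Lower bounds

The benchmark does not depend on the regularity of the domain.

**Proposition 3.3.** *On every bounded Lipschitz domain,*
$$\inf_{\hat u}\sup_{(f,g)\in\mathcal S}\mathbb E\,\mathcal E(\hat u)\asymp n^{-\frac{2\alpha}{2\alpha+d}}+n^{-\frac{2\beta}{2\beta+d-1}} .$$
*The infimum is over estimators with $\hat u\in C(\bar\Omega)\cap H^1_{\rm loc}(\Omega)$ and $\mathcal L\hat u\in L^2(\Omega)$.*

The Bayesian PINN does depend on it.

**Theorem 3.4.** *For every $k\ge1$ there is $\Omega\in\mathcal G_k$, with $\mathcal C^k$ boundary, for which the following holds. Let $\mathcal L=-\Delta$, $f\equiv1$, $g\equiv0$ and $r_n=n^{-k/(2k+d-1)}$. For every $\eta>0$ there is $L_0$ such that, whenever $L_0\le L_n=o(\log n)$,*
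$$\mathbb E\,\Pi\Big(n^{-\eta}r_n\le\mathcal E(u)^{1/2}\le n^{\eta}r_n\ \text{ and }\ \|u-u^*\|_{L^\infty(\Omega)}\ge n^{-\eta}r_n\ \Big|\ \mathcal D^{(n)}\Big)\to1 .$$
*Both lower bounds also hold for the unconditioned prior $\Pi_0$.*

The rate $r_n$ is that of estimating a $\mathcal C^k$ function of $d-1$ variables from noisy values. The posterior thus behaves as if it had to learn the known boundary from noisy data. For $k=1$ the rate is $n^{-1/3}$ in the plane and $n^{-1/4}$ in three dimensions.

**Corollary 3.5.** *Let $L_n\to\infty$ with $L_n=o(\log n)$, let $k\ge1$, and let $K$ be sufficiently large. The posterior attains the minimax rate over $\mathcal S$ up to $n^{o(1)}$, for every $\Omega\in\mathcal G_k$ and every operator as in Section 2.2, if and only if*
$$k\ge\min\Big\{\beta,\ \frac{d-1}{d}\,\alpha\Big\}.$$

In particular, it does so on every Lipschitz domain when $\alpha\le d/(d-1)$ or $\beta\le1$.

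## 4 Proof Sketch

This section states the intermediate results. Complete proofs are in the appendices.

### 4.1 Proof sketch of Theorem 3.1

The main step is an approximation theorem in the PINN-loss that assumes nothing about the regularity of $u^*$.

**Proposition 4.1.** *Let $\Omega\in\mathcal G_k$ and $\eta>0$. There are $L_0,C,\epsilon_0$ with the following property. For all $(f,g)\in\mathcal S$, $\epsilon<\epsilon_0$ and $L\ge L_0$, some $\phi\in\mathcal F(L,\epsilon^{-\gamma-\eta}+CL)$ satisfies*
$$\mathcal E(\phi)^{1/2}\le C\epsilon\log(1/\epsilon),\qquad \|\mathcal L\phi\|_{L^\infty(\Omega)}+\|\phi\|_{L^\infty(\Omega)}\le C\log(1/\epsilon).$$

**Moving the singularities outside.** We solve the equation on a larger domain $U$. This creates no interior residual, and the boundary residual is linear in the displacement.

**Lemma 4.2.** *Let $\Omega$ be Lipschitz, let $\delta$ be small, and let $U$ be open with $\Omega\subset U\subset\Omega^\delta$. Let $F\in L^2(\mathbb R^d)$, and let $G\in W^{1,\infty}(\mathbb R^d)$ be supported in a fixed ball. If $w\in G+H_0^1(U)$ solves $\mathcal Lw=F$ in $U$, then*
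$$\|w-G\|_{L^2(\partial\Omega)}\le C\delta\big(\|G\|_{W^{1,\infty}}+\|F\|_{L^2}\big).$$

**Resolving corners and edges.** A $\mathcal C^k$ boundary can be smoothed at scale $h$ by moving it a distance of order $h^k$. About $h^{1-d}$ balls cover the smoothed boundary, and in each of them $U$ is a smooth image of a polytope. The next lemma shows that each such ball is cheap.

**Lemma 4.3.** *Let $P'$ be a polytope whose boundary lies in at most $M$ hyperplanes, with unit normals from a fixed finite set. Let $\|v\|_{H^1(B_4)}\le1$, and suppose $\zeta v\in H_0^1(P')$ for all $\zeta\in C_c^\infty(B_4)$. Suppose also that*
$$-\operatorname{div}(\tilde A\nabla v)+\tilde Vv=\tilde F\quad\text{in }P'\cap B_4,$$
*with fixed ellipticity constants and fixed bounds on the derivatives of each order of $\tilde A,\tilde V,\tilde F$ in $B_4$.*

*Fix $m\ge1$ and $\varphi\in C_c^\infty(B_1)$. For all small $\xi,\rho>0$ there is a function $q$ with*
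$$\|q-v*\varphi_\rho\|_{L^\infty(B_1)}\le C_m\rho^{-d/2}\xi^m,\qquad \|q\|_{W^{3,\infty}(B_1)}\le C_m\rho^{-d/2}(\xi\rho)^{-3}.$$
*It is a sum of at most $(C\xi^{-1}\log(1/\rho))^{M+d}$ terms. Each term is a polynomial of degree at most $dm$ times at most $M+d$ factors of the form $H(\text{affine})-H(\text{affine})$. All coefficients are bounded by $(\xi\rho)^{-C_m}$.*

Proposition 4.1 supplies the prior mass needed for contraction. It also shows that the posterior concentrates on networks of size at most $n^{1+o(1)}\epsilon_n^2$ when $L_n\to\infty$.

### 4.2 Proof sketch of Theorem 3.4

We attach random bumps of width $2^{-j}$ and height of order $2^{-kj}$ to a smooth domain. A network with small loss reveals which bumps are present. There are too few small networks to encode that information.

**Proposition 4.4.** *For every $k\ge1$ there are $c>0$ and $\Omega\in\mathcal G_k$, with $\mathcal C^k$ boundary, such that the following holds for $-\Delta u^*=1$ and $g=0$. For each rational $\eta\in(0,1)$ and all large $j$, every network $u$ of depth at most $\eta j/4$ and size at most $2^{(d-1-\eta)j}$ satisfies*
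$$\min\big\{\mathcal E(u)^{1/2},\ \|u-u^*\|_{L^\infty(\Omega)}\big\}\ge c\,2^{-kj}/j .$$

Combining this with the bound on the size of posterior draws gives the theorem.

## 5 Conclusion and Discussion

For the model studied here, the question of local adaptivity has a sharp answer. The sparse Bayesian PINN adapts to Besov sources and resolves corners and edges without loss of exponent. It can be polynomially suboptimal when the boundary carries information at many locations and scales. In that regime, estimating the data and then solving the equation is strictly better.

Several limitations remain. We lose a factor $n^{o(1)}$, where Zhao and Lu state a logarithmic factor for smooth problems. The upper bound uses the conditioning in (2) and smooth coefficients. The lower bound concerns specially constructed domains and this family of priors, not every domain in $\mathcal G_k$. We do not address computation of the posterior.

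## A Proof of the results in Section 4

The standard facts used below are collected in Appendix C.

### A.1 Proof of Lemma 4.2

Put $\Lambda=\|G\|_{W^{1,\infty}}+\|F\|_{L^2}$ and
$$a_E(v)=\int_E (A\nabla v\cdot\nabla v+Vv^2),\qquad J(v)=\tfrac12a_{\mathbb R^d}(v)-\int Fv .$$
The function $w$ equals $G$ outside $U$, minimizes $J$ on $G+H_0^1(U)$, and satisfies $\|w\|_{H^1(\mathbb R^d)}\le C\Lambda$.

Let $\Psi_\delta$ be the inward map of (C.3). Put $S=\Psi_\delta^{-1}$ and $E=S(\Omega^{-\delta})$, so that $U\subset E\subset\Omega^{C\delta}$. With $\chi=(1-\operatorname{dist}(\cdot,\Omega^c)/\delta)_+$, define
$$\tilde w=w\circ S+\chi\,(G-G\circ S).$$
Then $\tilde w-G=(w-G)\circ S+(1-\chi)(G\circ S-G)\in H_0^1(\Omega)$. We compare energies on three regions.

- On $\Omega^{-\delta}$ we have $\tilde w=w\circ S$. Since $S=\mathrm{id}+O(\delta)$ in $C^1$, a change of variables gives $a_{\Omega^{-\delta}}(\tilde w)\le a_E(w)+C\delta\Lambda^2$.
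- On $\Omega\setminus\Omega^{-\delta}$ we have $w\circ S=G\circ S$ and $|G-G\circ S|\le C\delta\Lambda$. Hence $|\tilde w|+|\nabla\tilde w|\le C\Lambda$ almost everywhere on this set, whose measure is at most $C\delta$.
- On $\Omega^c$ we have $\tilde w=G$. Also $a_{\Omega^c}(G)\le a_{E^c}(w)+C\delta\Lambda^2$, because $w=G$ on $E^c$ and $|E\setminus\Omega|\le C\delta$.

Moreover, $\|\tilde w-w\|_{L^2}\le C\delta\Lambda$. Therefore
$$\tfrac12a_{\mathbb R^d}(\tilde w-w)=J(\tilde w)-J(w)\le C\delta\Lambda^2 ,$$
and in particular $\|\nabla(w-G)\|^2_{L^2(\Omega^c)}\le C\delta\Lambda^2$.

In each Lipschitz chart, $w-G$ vanishes at vertical distance $C\delta$ outside the boundary. Cauchy–Schwarz along the vertical segments gives
$$\|w-G\|_{L^2(\partial\Omega)}^2\le C\delta\,\|\nabla(w-G)\|_{L^2(\Omega^c)}^2\le C\delta^2\Lambda^2. \qquad\square$$

### A.2 Proof of Lemma 4.3

Discard the hyperplanes that miss $B_4$, and add the $d$ coordinate hyperplanes. Write the resulting hyperplanes as $\{\lambda_i=0\}$, where $\lambda_i$ is affine with unit gradient $\nu_i$. For $z\in B_2$ and $e\ne0$, put
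$$t_i(z)=\max\{|\lambda_i(z)|,\rho\}\le6,\qquad t_e(z)=\min\{t_i(z):\nu_i\cdot e\neq0\}.$$
Let $\tilde v=v*\varphi_\rho$.

**Step 1: directional derivatives.** We claim that, for unit vectors $e$,
$$|\partial_e^m\tilde v(z)|\le C_m\rho^{-d/2}t_e(z)^{-m}. \tag{3}$$
Let $t=\min\{1,t_e(z)\}$. If $t\le2\rho$, the claim follows by differentiating the kernel.

Otherwise, every hyperplane meeting $B(z,t)$ is parallel to $e$. In that ball $P'$ is thus a cylinder in direction $e$, and difference quotients in this direction preserve the zero boundary condition. Nirenberg's method shows that each $\partial_e^jv$ is locally in $H^1$, has zero boundary values, and solves the differentiated equation.

The commutator terms involve only $\partial_e^iv$ and $\nabla\partial_e^iv$ with $i<j$, the latter in divergence form. Apply Caccioppoli's inequality on concentric balls $B^{(j)}$ whose radii decrease from $t$ to $t/2$ in $m$ equal steps:
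$$\|\partial_e^jv\|_{H^1(B^{(j)})}\le C_m\Big(1+t^{-1}\sum_{i<j}\|\partial_e^iv\|_{H^1(B^{(j-1)})}\Big).$$
By induction, $\|\partial_e^mv\|_{L^2(B(z,t/2))}\le C_mt^{-m}$. Since $\|\varphi_\rho\|_{L^2}\le C\rho^{-d/2}$, this proves (3).

**Step 2: a graded partition.** Put $s_0=0$, $s_{a+1}=s_a+\xi\max\{s_a,\rho\}$ and $s_{-a}=-s_a$, stopping beyond $8$. There are at most $C\xi^{-1}\log(1/\rho)$ nodes. Define
$$H_a(s)=H\Big(\frac{3(s-s_a)}{s_{a+1}-s_a}\Big),\qquad \psi_a=H_{a-1}-H_a,\qquad \psi_{\mathbf a}(z)=\prod_i\psi_{a_i}(\lambda_i(z)).$$
The $\psi_{\mathbf a}$ form a nonnegative partition of unity on $B_1$, with bounded overlap. Their derivatives of order at most three are bounded by $C(\xi\rho)^{-3}$. Keep those whose support meets $B_1$.

**Step 3: one polynomial per cell.** Fix $\mathbf a$ and a point $z^*\in B_1\cap\operatorname{supp}\psi_{\mathbf a}$, and abbreviate $t_i=t_i(z^*)$. Go through the normals in increasing order of $t_i$, retaining each one that is independent of those already retained. This gives a basis $\nu_{i_1},\dots,\nu_{i_d}$.

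Let $e_1,\dots,e_d$ be the dual basis. Its vectors have lengths between $1$ and $C$, since the normals come from a finite set. If $t_i<t_{i_j}$, then $\nu_i$ lies in the span of $\nu_{i_1},\dots,\nu_{i_{j-1}}$. Hence
$$\nu_i\cdot e_j\ne0\ \Longrightarrow\ t_i\ge t_{i_j}. \tag{4}$$
The support of $\psi_{\mathbf a}$ lies in the parallelepiped
$$R=\Big\{z^*+\sum_jy_je_j:\ |y_j|\le C\xi t_{i_j}\Big\}\subset B_2 .$$
By (4), $|\lambda_i(z)-\lambda_i(z^*)|\le C'\xi t_i$ on $R$ for every $i$. For small $\xi$ it follows that $t_i(z)\ge t_i/2$ on $R$. Using (4) again, $t_{e_j}(z)\ge t_{i_j}/2$ on $R$.

Let $p_{\mathbf a}$ be the tensor-product interpolant of $\tilde v$ on $R$, with $m$ equally spaced nodes in each variable $y_j$. Its error is controlled by pure derivatives, so (3) gives
$$\|\tilde v-p_{\mathbf a}\|_{L^\infty(R)}\le C_m\sum_j(\xi t_{i_j})^m\|\partial_{e_j}^m\tilde v\|_{L^\infty(R)}\le C_m\rho^{-d/2}\xi^m .$$
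Also $\|p_{\mathbf a}\|_{L^\infty(R)}\le C_m\rho^{-d/2}$, and $R$ has sides of length at least $c\xi\rho$. Markov's inequality therefore bounds the derivatives and coefficients of $p_{\mathbf a}$ as required. Take $q=\sum_{\mathbf a}\psi_{\mathbf a}p_{\mathbf a}$. $\square$

### A.3 Proof of Proposition 4.1

We may assume $\eta<1$. Put
$$\xi=\epsilon^\eta,\qquad h=\epsilon^{1/\kappa},\qquad \delta=h^{\max\{\kappa,1\}}\le\min\{h,\epsilon\} .$$
An integer $m$ will be chosen in Step 5, and $\epsilon$ is always small enough in terms of $m$ and $\eta$. We write $\mathsf T$ for any quantity of the form $C_m\epsilon^{-C}$ **whose exponent $C$ does not depend on $m$**.

**Step 1: approximation of the data.** Choose $0\le\chi\in C_c^\infty$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$. Consider the functions $a_{jz}=f_j\,\chi(2^j\cdot-z)$ for which the support of the cutoff meets $\Omega$. There are at most $C2^{jd}$ of them at level $j$. Bernstein's inequality and the bound on $\|f\|_\infty$ give $|\partial^\nu a_{jz}|\le C_\nu2^{j|\nu|}$.

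Put $b_{jz}=2^{-jd/2}\|a_{jz}\|_\infty$. The Plancherel–Pólya inequality (Triebel, 1983, Chapter 1) gives $\sum_z\|a_{jz}\|_\infty^p\le C2^{jd}\|f_j\|_p^p$. Hence
$$\sum_zb_{jz}^p\le C2^{-jp\varsigma},\qquad \varsigma=\alpha+d/2-d/p .$$
If $p>2$, Hölder's inequality gives the same bound with $p=2$. So we may assume $p\le2$, and then $\varsigma>0$.

Let $2^{j_0}=\epsilon^{-1/\alpha}$ and $t=2^{-j_0(\alpha+d/2)}$. Let $F$ be the sum of the $a_{jz}$ with $b_{jz}>t$. We use the count $C2^{jd}$ for $j\le j_0$, and the last display for $j>j_0$. At level $j$ this gives
$$\#\{z:b_{jz}>t\}+t^{-2}\sum_{b_{jz}\le t}b_{jz}^2\le C2^{j_0d}2^{-c|j-j_0|}.$$
Thus $F$ has $N_f\le C\epsilon^{-d/\alpha}$ terms, all at levels $j\le C\log(1/\epsilon)$, and
$$\|F-f\|_{L^2(\Omega)}\le C\epsilon,\qquad \|F\|_{L^\infty}+\|F\|_{L^2}\le C\log(1/\epsilon). \tag{5}$$
Relabel the terms so that the $i$th is supported in $B(x_i,r_i)$, with $r_i\ge\epsilon^C$ and with derivatives bounded by $C_\nu r_i^{-|\nu|}$.

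We may assume that $G$ is supported in a fixed ball. Let $G_h$ be its mollification at scale $h$, by a compactly supported smooth kernel with enough vanishing moments. Then
$$\|G_h-G\|_\infty\le C\epsilon,\qquad \delta\|G_h\|_{W^{1,\infty}}\le C\epsilon,\qquad |\partial^\nu G_h|\le C_\nu h^{-|\nu|}. \tag{6}$$
For the middle bound, use $\delta=\epsilon$ if $\kappa\ge1$. If $\kappa=\beta<1$, use $\delta=h$ and $\|G_h\|_{W^{1,\infty}}\le Ch^{\beta-1}$.

**Step 2: the larger domain.** If $\kappa\le1$, let $U=\Omega^\delta$.

If $\kappa>1$, write $\Omega=\Phi(P)$ and mollify $\Phi-\mathrm{id}$ in the same way. The resulting map $\Phi_h$ satisfies $\|\Phi_h-\Phi\|_\infty\le Ch^\kappa=C\delta$, and $\nabla\Phi_h\to\nabla\Phi$ uniformly. It is therefore a uniformly bi-Lipschitz diffeomorphism, with derivatives of order $j\ge1$ bounded by $C_jh^{1-j}$. For some $C_0\ge1$,
$$\Omega^{-C_0\delta}\subset\Phi_h(P)\subset\Omega^{C_0\delta}.$$
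Put $U=\Psi_{C_0\delta}^{-1}(\Phi_h(P))$.

In both cases $\Omega^\delta\subset U\subset\Omega^{C\delta}$. Let $w\in G_h+H_0^1(U)$ solve $\mathcal Lw=F$ in $U$. Lemma 4.2, (5), (6) and the maximum principle give
$$\mathcal E(w)^{1/2}\le C\epsilon\log(1/\epsilon),\qquad \|\mathcal Lw\|_{L^\infty(\Omega)}+\|w\|_{L^\infty(U)}\le C\log(1/\epsilon). \tag{7}$$
It remains to approximate $w$ within $\epsilon$ in $C^2(\bar\Omega)$.

**Step 3: the local scale.** Define the $1$-Lipschitz function
$$\ell(x)=\min\Big\{1,\ h+\operatorname{dist}(x,\partial\Omega),\ \min_i\,(r_i+|x-x_i|)\Big\}\ge\epsilon^C .$$
A boundary layer of width $t$ has measure at most $Ct$. Consequently
$$\int_{\Omega^1}\ell^{-d}\le C\big(h^{1-d}+N_f\log(1/\epsilon)\big)\le C\epsilon^{-\gamma}\log(1/\epsilon). \tag{8}$$
If $B(x_i,r_i)$ meets $B(x,\ell(x)/2)$, then $\ell(x)\le4r_i$. Thus $|\partial^\nu F|\le C_\nu N_f\,\ell(x)^{-|\nu|}$ on $B(x,\ell(x)/2)$. Whenever $B(x,r)\subset U$ and $r\le\ell(x)/2$, interior elliptic estimates now give
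$$|\partial^\nu w|\le C_\nu\epsilon^{-C}r^{-|\nu|}\quad\text{on }B(x,r/2), \tag{9}$$
with $C$ independent of $\nu$. In particular, $\|w\|_{W^{3,\infty}(\Omega^{\delta/2})}\le\mathsf T$.

**Step 4: local approximants.** Fix $x_0\in\Omega^{\delta/2}$, and write $\ell=\ell(x_0)$ and $B=B(x_0,2\xi\ell)$. We construct $\phi_0$ with
$$\|\phi_0-w\|_{L^\infty(B\cap\Omega^{\delta/2})}\le\mathsf T\xi^m,\qquad \|\phi_0\|_{W^{3,\infty}(B)}\le\mathsf T. \tag{10}$$
If $B(x_0,\ell/3)\subset U$, take the Taylor polynomial of $w$ of degree $m-1$ and apply (9).

Suppose instead that $B(x_0,\ell/3)\not\subset U$. Then $\operatorname{dist}(x_0,\partial\Omega)\le\max\{\ell/3,h/2\}$, so $\ell\le3h/2$. This case cannot occur for $\kappa\le1$, because then $B(x_0,h/2)\subset U$. So $\kappa>1$.

Cover $\partial P$ by finitely many charts $\Theta$. For one of them, $\Xi=\Theta\circ\Phi_h^{-1}\circ\Psi_{C_0\delta}$ is defined and uniformly bi-Lipschitz on $B(x_0,\ell/2)$. Put
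$$Z=C_1(\Xi-\Xi(x_0))/\ell ,$$
with $C_1$ so large that the image of this ball contains $B_4$. Since $\ell\le3h/2$, the map $y\mapsto Z(x_0+\ell y)$ and its inverse have uniformly bounded derivatives of every order. Locally, $Z$ maps $U$ onto a translate and dilate of one of finitely many polytopes.

Hence $v=(w-G_h)\circ Z^{-1}$, divided by a suitable $\epsilon^{-C}$, satisfies the hypotheses of Lemma 4.3. Apply that lemma with $\rho=\xi\delta$, and with a kernel of integral one whose moments of orders $1,\dots,m-1$ vanish. After undoing the normalization, we obtain $q$ with
$$\|q-v*\varphi_\rho\|_{L^\infty(B_1)}\le\mathsf T\xi^m,\qquad \|q\|_{W^{3,\infty}(B_1)}\le\mathsf T .$$

Let $x\in B\cap\Omega^{\delta/2}$. Apply (9) with $r=\min\{\delta,\ell(x)\}/2$, together with (6). They bound the derivatives of $v$ of order $m$ by $\mathsf T\delta^{-m}$ on $B(Z(x),c\delta)$. The vanishing moments then give
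$$|v-v*\varphi_\rho|(Z(x))\le\mathsf T(\rho/\delta)^m=\mathsf T\xi^m .$$

Finally, let $Z_m$ and $G_{h,m}$ be the Taylor polynomials of $Z$ and $G_h$ at $x_0$, of degree $m-1$. On $B$ their errors are at most $C_m\xi^m$, and both $Z$ and $Z_m$ take values in $B_1$. Then $\phi_0=q\circ Z_m+G_{h,m}$ satisfies (10).

**Step 5: gluing.** Choose a maximal family of points $y_a\in\Omega^{\delta/2}$ for which the balls $B(y_a,\xi\ell_a/4)$ are disjoint, where $\ell_a=\ell(y_a)$. Since $\ell$ is Lipschitz, the balls $B(y_a,\xi\ell_a)$ cover $\Omega^{\delta/2}$, and each doubled ball meets at most $C$ other doubled balls. By (8), there are at most $C\xi^{-d}\epsilon^{-\gamma}\log(1/\epsilon)$ points. Put
$$b_a(x)=H\Big(4-\frac{|x-y_a|^2}{\xi^2\ell_a^2}\Big),\qquad \chi_a=b_a\prod_{a'<a}(1-b_{a'}),\qquad \phi=\sum_a\chi_a\phi_a ,$$
where $\phi_a$ is the approximant from Step 4 at $y_a$. In each product, only the boundedly many neighboring balls need to be included. The $\chi_a$ are nonnegative and sum to one on $\Omega^{\delta/2}$. By (10), on this set
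$$\|\phi-w\|_{L^\infty}\le\mathsf T\xi^m,\qquad \|\phi-w\|_{W^{3,\infty}}\le\mathsf T .$$
For any $r\le\delta/2$, interpolation on balls of radius $r$ gives
$$\|\phi-w\|_{C^2(\bar\Omega)}\le\mathsf T\,(r^{-2}\xi^m+r).$$
First take $r=\epsilon^{C'}$, with $C'$ large and independent of $m$. Then take $m$ large in terms of $C'$ and $\eta$. The right side is at most $\epsilon$ for small $\epsilon$, so (7) gives the required bounds for $\phi$.

**Step 6: realization as a network.** The function $\phi$ is a sum of at most
$$C\xi^{-d}\big(C\xi^{-1}\log(1/\epsilon)\big)^{M+d}\epsilon^{-\gamma}\log(1/\epsilon)\le\epsilon^{-\gamma-C\eta}$$
terms, where the last $C$ depends only on $d$ and $M$. Each term is obtained by at most $C_m$ additions, multiplications and applications of $\sigma_3$. Its inputs are the coordinates of $x$ and constants bounded by $\epsilon^{-C_m}$.

Each such constant is a product of $\lceil C_m/\eta\rceil$ numbers of modulus at most $\epsilon^{-\eta}$. By (C.1), each term is therefore represented exactly by a network with weights at most $C\epsilon^{-\eta}$, whose depth and number of weights do not depend on $\epsilon$.

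Run these networks in parallel and add their outputs. Identity layers increase the depth to any larger $L$, at the cost of $CL$ weights. Replacing $\eta$ by a small multiple of itself completes the proof. $\square$

### A.4 Proof of Proposition 4.4

**The domain.** Let $\Omega_0\subset\{x_d<0\}$ be a bounded smooth convex domain containing $(-2,2)^{d-1}\times(-2,0)$. Put $\Gamma=[0,1]^{d-1}\times\{0\}$ and $h_j=2^{-j}$.

For each $j\ge2$, choose $I_j=\lfloor j^{-2}h_j^{1-d}\rfloor$ dyadic cubes $Q_{ji}\subset[0,1]^{d-1}$, with side $h_j$ and centers $x_{ji}$. Since $\sum_{j\ge2}j^{-2}<1$, they can all be chosen with disjoint interiors.

Take $\varphi\in C_c^\infty((-\frac12,\frac12)^{d-1})$ with $0\le\varphi\le1$ and $\varphi=1$ on $[-\frac14,\frac14]^{d-1}$. Let $\tau_{ji}\in\{0,1\}$ be independent fair bits, and set
$$\psi(x')=c_0\sum_{j,i}\tau_{ji}\,h_j^k\,\varphi\Big(\frac{x'-x_{ji}}{h_j}\Big),\qquad \Omega=\Omega_0\cup\{0\le x_d<\psi(x')\}.$$
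The supports are disjoint, so $\|\psi\|_{\mathcal C^k}\le Cc_0$. Take $\zeta\in C_c^\infty(-1,1)$ with $\zeta(0)=1$. For small $c_0$, the map $x\mapsto x+\psi(x')\zeta(x_d)e_d$ is bi-Lipschitz, is a diffeomorphism if $k>1$, and sends $\Omega_0$ onto $\Omega$. Thus $\Omega\in\mathcal G_k$, and its boundary is of class $\mathcal C^k$.

**The solution records the bits.** Write $h=h_j$, and let $Q'_{ji}=\{|x'-x_{ji}|_\infty\le h/8\}$. If $\tau_{ji}=0$, then $Q'_{ji}\times\{0\}\subset\partial\Omega$, so $u^*$ vanishes there.

Suppose $\tau_{ji}=1$. Comparison with the solution on $\Omega_0$, together with Hopf's lemma there, gives $u^*(x',-h)\ge ch$ for $x'\in[0,1]^{d-1}$. The box
$$\{|x'-x_{ji}|_\infty<h/4,\ -h<x_d<c_0h^k\}$$
lies in $\Omega$. With $\mu=2\pi\sqrt{d-1}$, the function
$$c'h\,\sinh\Big(\frac{\mu(c_0h^k-x_d)}{h}\Big)\prod_{l<d}\cos\Big(\frac{2\pi(x_l-x_{ji,l})}{h}\Big)$$
is harmonic and vanishes on the top and sides of the box. For small $c'$ it lies below $u^*$ on the bottom. Since $u^*$ is nonnegative and superharmonic,
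$$u^*(x',0)\ge c_1h^k\quad\text{on }Q'_{ji},$$
where $c_1>0$ does not depend on $j$, $i$ or the other bits.

**Counting.** Fix a rational $\eta\in(0,1)$. Consider the networks of depth at most $\eta j/4$ and size at most $2^{(d-1-\eta)j}$. By (C.2), they have a deterministic $L^\infty(\Gamma)$-net of radius $c_1h_j^k/4$, with log-cardinality at most
$$Cj\,3^{\eta j/4}\,2^{(d-1-\eta)j}=o(I_j).$$
For a net element $v$, let $\hat\tau_i(v)$ indicate whether the mean of $v(\cdot,0)$ on $Q'_{ji}$ exceeds $c_1h_j^k/2$. By Hoeffding's inequality, $\hat\tau(v)$ differs from $(\tau_{ji})_i$ in fewer than $I_j/4$ places with probability at most $e^{-I_j/8}$.

Take a union bound over the net and apply the Borel–Cantelli lemma. Almost surely, for every rational $\eta$ and all large $j$, each network $u$ in the class has the following property: on at least $I_j/4$ of the cubes $Q'_{ji}$, the mean of $u-u^*$ has modulus at least $c_1h_j^k/4$. Fix such a realization. Then
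$$\|u-u^*\|_{L^2(\Gamma)}^2\ge cI_jh_j^{d-1}h_j^{2k}\ge c\,j^{-2}h_j^{2k}. \tag{11}$$
Since $\Gamma\subset\bar\Omega$, this proves the supremum-norm bound.

**From $\Gamma$ to the loss.** Write $u-u^*=v_1+v_2$. Here $v_1\in H_0^1(\Omega)$ solves $-\Delta v_1=-\Delta u-1$, and $v_2$ is harmonic with boundary values $u$. The trace theorem on $\Omega_0$ gives
$$\|v_1\|_{L^2(\Gamma)}\le C\|\Delta u+1\|_{L^2(\Omega)} .$$
Each point $(x',0)\in\Gamma$ is either the boundary point $(x',\psi(x'))$ or lies in its nontangential approach region. Dahlberg's estimate (C.4) therefore gives $\|v_2\|_{L^2(\Gamma)}\le C\|u\|_{L^2(\partial\Omega)}$. Hence $\|u-u^*\|_{L^2(\Gamma)}^2\le C\mathcal E(u)$, and (11) completes the proof. $\square$

## B Proof of the main results

### B.1 Proof of Theorem 3.1

We may assume that $\eta$ is small. Put
$$\bar\epsilon_n^2=n^\eta\epsilon_n^2,\qquad \tilde\epsilon_n^2=n^{3\eta/2}\epsilon_n^2,\qquad N_n=6n\bar\epsilon_n^2 .$$
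We verify the conditions of Theorem C.1 for the i.i.d. observations $(X_i,f_i,Y_i,g_i)$. Note that $3^{L_n}=n^{o(1)}$.

**Prior mass.** Since $\epsilon_n^{-\gamma}=n\epsilon_n^2$, Proposition 4.1 provides a network $\phi$ of size at most $N=n^{1+\eta/2}\epsilon_n^2$ with $\mathcal E(\phi)\le C\epsilon_n^2\log^2n$. By (C.2), perturbing its nonzero parameters by at most some $\zeta$ with $\log(1/\zeta)=n^{o(1)}$ changes it by at most $1/n$ in $C^2(\bar\Omega)$.

Under $\Pi_0$, its width and sparsity pattern have probability at least $e^{-CN\log n}$. The event $B\in[N+1,N+2]$ has probability at least $ce^{-N}$. Given these events, the active parameters fall within $\zeta$ of their targets with probability at least $(\zeta/(N+2))^N$. The total probability is at least
$$\exp(-Nn^{o(1)})\ge\exp(-n\bar\epsilon_n^2).$$
For large $n$ all these perturbed networks satisfy the constraints in (2). The same lower bound therefore holds for $\Pi$.

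For any network satisfying those constraints, the first two moments of the log-likelihood ratio of one observation are at most $C(\log n)^4\mathcal E(u)$. For the perturbed networks this is at most $\bar\epsilon_n^2$. Condition (i) thus holds for both $\Pi$ and $\Pi_0$.

**Sieve.** The Poisson and exponential tails give $\Pi_0(W>N)+\Pi_0(B>N)\le Ce^{-N}$ for every $N$. Since $T\ge3$,
$$\Pi_0(\|\theta\|_0>N\mid W)\le\sum_{s>N}\binom Ts T^{-2s}\le Ce^{-N}.$$
The conditioning event in (2) contains $\theta=0$, so its probability is at least $1/2$. Hence both priors give mass at most $e^{-5n\bar\epsilon_n^2}$ to networks of size above $N_n$, for large $n$. This is condition (ii). In particular, for either prior,
$$\mathbb E\,\Pi\big(\text{size}>N_n\mid\mathcal D^{(n)}\big)\to0. \tag{12}$$

**Entropy.** The Hellinger distance $d_H$ between the laws generated by two networks is at most $C\|u-u'\|_{C^2(\bar\Omega)}$. By (C.2), the entropy of $\mathcal F(L_n,N_n)$ at radius $\tilde\epsilon_n$ is at most $N_nn^{o(1)}\le n\tilde\epsilon_n^2$. This is condition (iii).

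**Conclusion.** Theorem C.1 gives contraction in Hellinger distance at the rate $\tilde\epsilon_n$. The Hellinger affinity between the law generated by $u$ and the true law is
$$\mathbb Ee^{-(\mathcal Lu-f)^2(X_1)/8}\cdot\mathbb Ee^{-(u-g)^2(Y_1)/8}.$$
Under (2), both differences are bounded by $2(\log n)^2$ for large $n$. Therefore $\mathcal E(u)\le C(\log n)^4d_H^2$. With posterior probability tending to one,
$$\mathcal E(u)\le C(\log n)^4\tilde\epsilon_n^2\le n^{2\eta}\epsilon_n^2 .$$
All bounds are uniform over $\mathcal S$. $\square$

### B.2 Proof of Corollary 3.2

First suppose that $g$ is the trace of a smooth function. Put $v=u-u^*$, and let $z\in H_0^1(\Omega)$ solve $\mathcal Lz=v$. Green's formula and (C.5) give
$$\|v\|_{L^2(\Omega)}^2=\int_\Omega z\,\mathcal Lv-\int_{\partial\Omega}v\,\partial_{\nu_A}z\le C\|v\|_{L^2(\Omega)}\,\mathcal E(u)^{1/2}.$$
Uniform approximation of $g$ and the maximum principle extend the bound $\|v\|_{L^2(\Omega)}\le C\mathcal E(u)^{1/2}$ to continuous $g$. Apply Theorem 3.1 with $\eta/2$. $\square$

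### B.3 Proof of Proposition 3.3

An estimator $\hat u$ yields estimators $\mathcal L\hat u$ and $\hat u|_{\partial\Omega}$ of $f$ and $g$. Conversely, a bounded estimator of $f$ and a continuous estimator of $g$ yield $\hat u$ by solving (1). The two samples are independent, and $\mathcal S$ is a product. Up to constants, the minimax risk is therefore the sum of two regression risks.

The source class has $L^2$ entropy at most $C\epsilon^{-d/\alpha}$ (Edmunds and Triebel, 1996, Section 3.3). For the boundary class, expand $G$ in sufficiently smooth compactly supported wavelets, normalized in $L^\infty$. At level $j$, at most $C2^{j(d-1)}$ of them meet $\partial\Omega$, and their coefficients are at most $C2^{-j\beta}$. Truncate at $2^{-J\beta}\asymp\epsilon$, and quantize level $j$ with step $\epsilon(J-j+1)^{-2}$. This gives entropy at most $C\epsilon^{-(d-1)/\beta}$.

For the reverse inequalities, use disjoint smooth bumps of width $h$. Take $ch^{-d}$ interior bumps of height $ch^\alpha$, or $ch^{1-d}$ bumps of height $ch^\beta$ centered on the boundary. The Varshamov–Gilbert bound gives matching entropy lower bounds.

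For Gaussian regression over a uniformly bounded class with $L^2$ entropy of order $\epsilon^{-s}$, the minimax squared risk has order $n^{-2/(2+s)}$ (Yang and Barron, 1999). Apply this with $s=d/\alpha$ and $s=(d-1)/\beta$. $\square$

### B.4 Proof of Theorem 3.4 and Corollary 3.5

Take the domain from Proposition 4.4. The data $f\equiv1$, $g\equiv0$ belong to $\mathcal S$ for any $\alpha$ and $\beta$, once $K$ is large enough. Choose these exponents so large that $\gamma=(d-1)/k$. Then $\epsilon_n=r_n$, and Theorem 3.1 gives the upper bound.

For the lower bounds, fix a small rational $\eta'>0$ and apply (12) with $\eta'$. Under either prior, the posterior concentrates on networks of size at most
$$N_n=6n^{\eta'}r_n^{-(d-1)/k}.$$
Let $j$ be the least integer with $2^{(d-1-\eta')j}\ge N_n$. Then $j\asymp\log n$, so $L_n\le\eta'j/4$ for large $n$. By Proposition 4.4, all these networks have both errors at least
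$$c\,2^{-kj}/j\ge n^{-C\eta'}r_n,$$
where $C$ depends only on $k$ and $d$. Choosing $C\eta'\le\eta$ proves the theorem.

For the corollary, observe that $k\ge\min\{\beta,\alpha(d-1)/d\}$ is equivalent to
$$\frac{d-1}{k}\le\max\Big\{\frac d\alpha,\frac{d-1}\beta\Big\}.$$
If this holds, Theorem 3.1 matches Proposition 3.3. If it fails, $r_n$ exceeds the minimax rate by a power of $n$, and Theorem 3.4 supplies a counterexample. $\square$

## C Auxiliary tools

**Posterior contraction.** The following statement is from Ghosal and van der Vaart (2001, Theorem 2.1; 2017, Chapter 8).

**Theorem C.1.** *Consider i.i.d. observations with density $p_0$ and a sequence of priors $\Pi_n$. Let $\bar\epsilon_n\le\tilde\epsilon_n\to0$ with $n\bar\epsilon_n^2\to\infty$. Suppose that, for some subsets $\mathcal P_n$ of the model,*

*(i) $\Pi_n\big(P_0\log(p_0/p)\le\bar\epsilon_n^2,\ P_0\log^2(p_0/p)\le\bar\epsilon_n^2\big)\ge e^{-n\bar\epsilon_n^2}$;*

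*(ii) $\Pi_n(\mathcal P_n^c)\le e^{-5n\bar\epsilon_n^2}$;*

*(iii) $\log\mathcal N(\tilde\epsilon_n,\mathcal P_n,d_H)\le n\tilde\epsilon_n^2$.*

*Then, for a sufficiently large constant $C$, the expected posterior mass of $\{d_H(p,p_0)>C\tilde\epsilon_n\}$ tends to zero. Conditions (i) and (ii) alone imply that the expected posterior mass of $\mathcal P_n^c$ tends to zero. The bounds depend on $p_0$ only through these conditions.*

**Networks.** For all real $s,t$,
$$\begin{aligned}t^3&=\sigma_3(t)-\sigma_3(-t), & 6t&=(t+1)^3-2t^3+(t-1)^3,\\ 6t^2&=(t+1)^3-(t-1)^3-2, & 4st&=(s+t)^2-(s-t)^2 .\end{aligned}\tag{C.1}$$
Thus the identity and multiplication each need one hidden layer of bounded size.

On a fixed ball, suppose $\|z\|_{C^2},\|z'\|_{C^2}\le R$ with $R\ge1$. Since $\sigma_3''$ is Lipschitz,
$$\|\sigma_3(z)\|_{C^2}\le CR^3,\qquad \|\sigma_3(z)-\sigma_3(z')\|_{C^2}\le CR^2\|z-z'\|_{C^2}.$$
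Consider networks of a common width and of size at most $N$, where $N\ge2$. Induction over the layers gives the first bound below; compare Lu et al. (2022). Counting widths and sparsity patterns gives the second, for $0<r<1$:
$$\begin{aligned}\|u_\theta-u_{\theta'}\|_{C^2}&\le(CN)^{C3^L}\|\theta-\theta'\|_\infty,\\ \log\mathcal N(r,\mathcal F(L,N),C^2)&\le CN\big(3^L\log N+\log(1/r)\big).\end{aligned}\tag{C.2}$$

**Lipschitz domains.** Let $\Omega$ be a bounded Lipschitz domain. Then $|\Omega^t\setminus\Omega^{-t}|\le Ct$ for $t\le1$. There is also a vector field $X\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ such that, for small $t>0$, the diffeomorphism $\Psi_t=\mathrm{id}+tX$ satisfies
$$\Psi_t(\Omega^t)\subset\Omega^{-t}. \tag{C.3}$$
This follows by rescaling an inward transversal field (Ern and Guermond, 2016, Section 2).

If $v$ is harmonic in $\Omega$ and continuous on $\bar\Omega$, its nontangential maximal function $v^\star$ satisfies
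$$\|v^\star\|_{L^2(\partial\Omega)}\le C\|v\|_{L^2(\partial\Omega)} \tag{C.4}$$
(Dahlberg, 1979).

Finally, if $z\in H_0^1(\Omega)$ and $\mathcal Lz\in L^2(\Omega)$, then Nečas's estimate for the conormal derivative gives
$$\|z\|_{H^1(\Omega)}+\|\partial_{\nu_A}z\|_{L^2(\partial\Omega)}\le C\|\mathcal Lz\|_{L^2(\Omega)} \tag{C.5}$$
(McLean, 2000, Theorem 4.24).
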